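# The Jamming Game with Finite Packets: Which Processes Can Be Kept Fresh, and at What Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Sun solved a game between a status update system and an attacker whose jamming times obey a peak and an average constraint. In their game one packet brings the receiver fully up to date, so a finite age is always attainable. We study a slotted version in which the process generates $H$ nats per slot, a packet takes one of $q$ values, and packet times may carry information. The sensor knows when its packets are delivered, and the receiver must never err. The attacker is arbitrary, except that it obeys the peak constraint and overdraws its average budget by at most $\sigma$.

For both orders of play we determine the critical rate $C$. Below $C$ the age can be kept bounded for every $\sigma$, and above $C$ it cannot once $\sigma$ is large. Below $C$ we also find the exact slope of the minimax peak age as $\sigma\to\infty$, apart from at most countably many rates when the attacker moves first. When the attacker moves first, the answer is computed by a first-in first-out recursion. When the system moves first it is explicit, and the optimal attack has maximum entropy or mixes geometric delays with batching.

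## I. Introduction

Monitoring and control systems need fresh information, and an attacker can harm them simply by delaying it. Xiao and Sun [1] modeled this conflict as a dynamic game. After each update the attacker occupies the channel for a time of at most $A^{\max}$ and mean at most $A^{\rm avg}$. The system then decides how long to wait. For i.i.d. jamming times, they found that the attacker should use only the values $0$ and $A^{\max}$, and that the system should answer by water-filling.

In that model a packet takes negligible time to send, yet it tells the receiver everything that has happened. The attacker can therefore never force the age above $A^{\max}$. A short packet holds only a few bits, however, and a receiver that falls behind must work off a backlog. This raises a more basic question: **which processes can be kept fresh at all under such an attacker, and how stale can the attacker make them?**

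Counting payload bits does not answer it, because the waiting times also carry information. Jamming both consumes time and corrupts this information.

We answer the question in slotted time, without the i.i.d. assumption. We treat the order of play of [1], in which the attacker moves first, and also the reverse order, in which it delays a packet that has already been released. Our contributions are as follows.

- We determine the critical information rate $C$ for error-free monitoring. We also determine the age that each unit of overdrawn jamming budget buys the attacker, in the limit of large overdraft. When the attacker moves first, the latter result may exclude countably many rates.
- When the system moves first, we show that $C$ is either $\ln(1+qe^{-h})$, where $h$ is the maximum entropy of a jamming time with mean $A^{\rm avg}$, or the root of
$$e^{-C(A^{\max}+1)}+q\,e^{-C(A^{\rm avg}+1)}=1.$$
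In this order, shared keys and tolerance of decoding errors do not raise $C$.
- When the attacker moves first, we find the optimal signaling by an explicit recursion. For fixed $q$ and large $A^{\rm avg}$, sensing the jam before acting raises $C$ by a factor of at least order $\ln A^{\rm avg}$.
- We deduce a data-rate theorem for estimating an unstable scalar plant under this attacker.

## II. Related Works

Work on waiting policies [2] and on age under jamming [1], [3] treats a delivered packet as a complete update. Our definition of age for a stream follows [4]. Baknina et al. [5] send a separate message in the timing of updates, with no adversary.

When the system moves first, our channel is the queue with feedback of Anantharam and Verdú [6], with adversarial service times. With i.i.d. service and only a mean constraint, exponential service is the worst [6], and geometric service plays this role in slotted time [7]. Sundaresan and Verdú [8] showed that the exponential server's rate is robust to mean-constrained jamming, with vanishing error probability. Giles and Hajek [9] studied mutual information games against delaying jammers, including jammers that release packets periodically. For bounded i.i.d. service, [10] gives capacity bounds and [11] shows that feedback helps.

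The closest zero-error result is due to Kovačević, Stojaković and Tan [12, Theorem 6]. Without feedback, and for i.i.d. delays with full support on $\{0,\dots,A^{\max}\}$ and mean $A^{\rm avg}$, the zero-error capacity is
$$\max\Big\{\frac{\ln(q+1)}{A^{\max}+1},\ \frac{\ln q}{A^{\rm avg}+1}\Big\}.\tag{1}$$
We use feedback, face adversarial delays, and obtain a strictly larger rate.

When the attacker moves first, our channel is an adversarial version of the unit-battery timing channel [13], whose modulo encoding we use for one estimate. Khojasteh et al. studied timing information in control, for bounded delays [14] and i.i.d. delays [15]. To our knowledge, neither the zero-error threshold under both constraints nor the minimax age has been determined before.

Several of our tools are classical. Weighting candidate messages by the adversary's expenditure goes back to [16], [17], and list reduction with feedback to [18]. Our budget is a leaky bucket [19]. Using the bucket level as a Lagrange multiplier is borrowed from drift analysis [20], and the quantizer in Corollary 1 is standard [21].

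## III. System Model and Problem Formulation

### A. System Model

Time is slotted, and time $t$ is the end of slot $t$. Write $M=A^{\max}$, $p=A^{\rm avg}$ and $L=M+1$, where $M$ is an integer and $0<p<M$.

The process is an arbitrary bit stream $\omega$ whose $i$-th bit appears at time $i/R$. Its rate in nats is $H=R\ln2>0$. Each packet has a payload in $\{1,\dots,q\}$, where $q\ge1$. Packet $n$ is delivered in slot $S_n$, where $S_0=0$ and
$$X_n=S_n-S_{n-1}=A_n+D_n+1 .$$
Here $A_n\in\{0,\dots,M\}$ is the jamming time and $D_n\in\{0,1,\dots\}$ is the waiting time. There are two orders of play.

- **Attacker first**, as in [1]. The first $A_n$ slots of stage $n$ are jammed. The sensor senses the end of the jam, waits $D_n$ slots and transmits.
- **System first.** The sensor waits $D_n$ slots and releases a packet, which it cannot withdraw. The attacker delays it by $A_n$ slots. Delivery is acknowledged at once.

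In each slot the sensor may use the bits generated so far and all its past channel observations. The receiver sees only delivery times and payloads. At time $t$ it outputs the first $b(t)\le Rt$ bits of the stream, where $b$ is nondecreasing. The age is
$$\Delta(t)=t-b(t)/R .$$

### B. Game Formulation

The attacker's *overdraft* is defined by $E_0=0$ and
$$E_n=(E_{n-1}+A_n-p)^+=\max_{0\le m\le n}\sum_{i=m+1}^n(A_i-p).$$
A jamming sequence is *$\sigma$-admissible* if $E_n\le\sigma$ for all $n$. A *policy* consists of deterministic rules for the sensor and the receiver. Its output must be correct for every stream and every $\sigma$-admissible sequence.

**Definition 1.** The *minimax peak age* is
$$\Delta^*(\sigma)=\inf_{\text{policies}}\ \sup_{\omega,\ \sigma\text{-admissible }(A_n),\ t}\Delta(t).$$

The *average age* is $\limsup_T T^{-1}\sum_{t\le T}\Delta(t)$, with $\mathbb E\Delta(t)$ in place of $\Delta(t)$ when the play is random.

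## IV. Main Results

### A. Reduction to a Packing Problem

A *plan* $s$ is a set of possible stage lengths, with a cost $c(s,x)\in\{0,\dots,M\}$ for each $x\in s$.

- **Attacker first.** A plan is a set $s=\{x_1<\dots<x_k\}$ of positive integers with $x_{k-1}\le M<x_k$, where $x_0=0$. The sensor transmits at the first $x_j>A_n$. The costs are $c(s,x_j)=x_{j-1}$.
- **System first.** A plan is a set $s_d=\{d+1,\dots,d+L\}$ with $d\ge0$. The sensor waits $d$ slots. The costs are $c(s_d,x)=x-d-1$.

Plans have two properties.

**(P1)** If the sensor follows $s$, then $X_n\in s$ and $c(s,X_n)\le A_n$.

**(P2)** For any policy, stream and past, there is a plan $s$ such that, for each $x\in s$, the jamming time $c(s,x)$ produces $X_n=x$.

Only (P2) with the attacker first needs an argument. Let $x(a)>a$ be the stage length that the policy produces under jamming time $a$. Set $x_0=0$, and set $x_{j+1}=x(x_j)$ as long as $x_j\le M$. This defines the required plan.

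For $\lambda\ge0$, write $z=e^{-\lambda}$ and $\gamma=e^{-H}$. Define
$$F(\lambda,H)=\sup\Big\{\sum_s\mu(s):\ \mu\ge0,\ \ \sum_{s\ni x}\mu(s)z^{c(s,x)}\le q\gamma^x\ \text{ for all }x\ge1\Big\},\tag{2}$$
and
$$G(\lambda,H)=\ln F(\lambda,H)-\lambda p,$$
$$\lambda^*(H)=\inf\{\lambda\ge0:G(\lambda,H)>0\},\qquad C=\sup\{H:\lambda^*(H)<\infty\}.$$

For each $a\in\{0,\dots,M\}$, every plan has a point $x>a$ of cost at most $a$. Summing the constraints over $x>a$ gives $Fz^a\le q\gamma^{a+1}/(1-\gamma)$. A weighted geometric mean of the cases $a=0$ and $a=M$ yields
$$e^{G(\lambda,H)}\le \frac{qe^{-Hp}}{e^H-1}.\tag{3}$$
Thus $F$ and $C$ are finite.

If $\mu$ is feasible at $H$, then $e^{H-H'}\mu$ is feasible at any $H'<H$. Hence
$$G(\lambda,H)\le G(\lambda,H')-(H-H'),\tag{4}$$
and $\lambda^*$ is nondecreasing. We write $\lambda^*(H-)$ for its left limit.

### B. The Critical Rate and the Minimax Age

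**Theorem 1.** *The following statements hold in either order of play.*

1. *If $G(\lambda,H)>0$, there are a constant $K$ and a policy with bounded stage lengths such that, for every stream and every sequence of jamming times in $\{0,\dots,M\}$, the output is correct and*
$$\Delta(t)\le \frac{\lambda}{H}E_n+K\qquad\text{for }S_n\le t<S_{n+1}.\tag{5}$$
2. *If $H<C$, then $\Delta^*(\sigma)$ is finite for every $\sigma$, and*
$$\frac{\lambda^*(H-)}{H}\le\liminf_{\sigma\to\infty}\frac{\Delta^*(\sigma)}{\sigma}\le\limsup_{\sigma\to\infty}\frac{\Delta^*(\sigma)}{\sigma}\le\frac{\lambda^*(H)}{H}.$$
*The two ends agree for all but at most countably many $H$.*
3. *If $H>C$ and $\sigma$ is large enough, then for every policy there are a stream and a $\sigma$-admissible sequence with $\limsup_t\Delta(t)/t>0$. The peak age and the average age are then both infinite.*

The policy in part 1 does not need to know $\sigma$. Its age bound follows the attacker's current overdraft, so the system recovers as the attacker repays its budget.

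### C. Solution When the System Moves First

Let $Z(\lambda)=\sum_{a=0}^Me^{-\lambda(a-p)}$. Let $\lambda_p\in\mathbb R$ be its minimizer, and put $h=\ln Z(\lambda_p)$. The law on $\{0,\dots,M\}$ proportional to $e^{-\lambda_pa}$ has mean $p$. Its entropy is $h$, the largest possible for that mean. Define
$$C_0=\frac{\ln(1+q)}{L},\qquad C_1=\ln(1+qe^{-h}),$$
and let $C_2>0$ solve $e^{-C_2L}+qe^{-C_2(p+1)}=1$.

**Theorem 2.** *Suppose the system moves first. Then*
$$C=\begin{cases}C_1,&C_1\le\lambda_p,\\ C_2,&C_1>\lambda_p.\end{cases}$$
*For every $H<C$ we have $\Delta^*(\sigma)/\sigma\to\lambda^*(H)/H$, where*
$$\lambda^*(H)=\begin{cases}0,&H\le C_0,\\[2pt] \dfrac{1}{M-p}\ln\dfrac{e^{HL}-1}{q},&C_0<H\le C_2,\\[8pt] \text{the smaller root of }Z(\lambda)=\dfrac{q}{e^H-1},&H>C_2.\end{cases}$$

So a unit of overdraft buys asymptotically no age below $C_0$, less than one slot between $C_0$ and $C_2$, and more than one slot above $C_2$.

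### D. Solution When the Attacker Moves First

Consider the following *rotation* of a mass $m>0$. Initially the whole mass has label $0$. For $x=1,\dots,M$, slot $x$ has capacity $q\gamma^x$. It serves mass with labels below $x$, smallest label first, and a unit of mass with label $y$ uses $z^y$ of the capacity. Service stops when either the capacity or that mass is exhausted. The served mass receives label $x$. Let $m_y$ be the mass with label $y$ after slot $M$.

**Theorem 3.** *Suppose the attacker moves first. Then $F(\lambda,H)$ is the largest $m$ whose rotation satisfies*
$$\sum_{y=0}^Mm_yz^y\le\frac{q\gamma^L}{1-\gamma},$$
*and every smaller $m$ satisfies it too. Moreover,*
$$C\ge\max_{k\ge1}\frac{\ln(kq)}{k+p},\qquad e^C-1\le qe^{-Cp}.\tag{6}$$
*In particular, for fixed $q$ and $p\to\infty$, we have $pC=\ln p-\ln\ln p+O(1)$, uniformly in $M>p$.*

Thus each slot is offered to the candidate messages that have gone longest without a chance to transmit.

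### E. Random Attackers and Unstable Plants

The next result returns to the average age used in [1].

**Theorem 4.**

1. *In either order, if $H<C$, one policy has finite average age against all attackers with $\mathbb E[A_n\mid A_1,\dots,A_{n-1}]\le p$ for every $n$.*
2. *If the system moves first, one such attacker has the following effect. Let the stream be uniformly random, and let the system use any scheme, possibly with a shared secret key. For each $H'>C$, the probability that the receiver correctly guesses the first $\lceil H't/\ln2\rceil$ bits at time $t$ tends to zero exponentially in $t$. In particular, the average age is infinite for $H>C$.*

The attack in part 2 is explicit.

- If $C_1\le\lambda_p$, the jamming times are i.i.d. with the maximum-entropy law.
- Otherwise the attacker tosses an independent coin in each stage. With probability $\theta$ it rounds $D_n+1$ up to a multiple of $L$. With probability $1-\theta$ it draws $A_n$ from the law on $\{0,\dots,M\}$ proportional to $e^{-Ca}$. If that law has mean $p_0$, then $\theta=(p-p_0)/(M-p_0)$.

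Finally, let the sensor observe the plant $\xi_{t+1}=e^H\xi_t+w_t$, with $\xi_0\in[0,1]$ and $|w_t|\le1$. Let $\mathcal E^*(\sigma)$ be the infimum, over measurable causal schemes, of the worst-case estimation error $\sup_t|\xi_t-\hat\xi_t|$ under $\sigma$-admissible jamming.

**Corollary 1.** *In either order, if $H>C$, then $\mathcal E^*(\sigma)=\infty$ for large $\sigma$. If $H<C$, then $\mathcal E^*(\sigma)$ is finite for every $\sigma$, and all limit points of $\sigma^{-1}\ln\mathcal E^*(\sigma)$ as $\sigma\to\infty$ lie in $[\lambda^*(H-),\lambda^*(H)]$.*

## V. Proof of Main Results

### A. The Defense

We prove part 1 of Theorem 1. For a run $I$ of consecutive stages, define
$$V(I)=\sum_{i\in I}\big[HX_i-\lambda(A_i-p)\big].$$

**Lemma 1.** *Suppose $G(\lambda,H)>0$. There are integers $n_0$ and $\bar X\ge L$ with the following property. Let both ends know a list of $N$ candidates, and let the sensor know the true one. After a round of $n_0$ stages, each of length at most $\bar X$, both ends know a sublist of size $N'$ that contains the true candidate. Moreover, either $N'=1$ or*
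$$V(\text{round})\le\ln(N/N')-1.$$

*Proof.* See Appendix A. ∎

Put $K_1=n_0(H\bar X+\lambda p)$. Then $V\le K_1$ on any initial part of a round, including a whole round.

Choose $k$ with $k\ln2\ge K_1(K_1+1)$. Cut the stream into segments of $k$ bits. Segment $j$ becomes available at time $j\tau$, where $\tau=k\ln2/H$. The sensor sends the segments in order. For each one it starts with $2^k$ candidates and repeats rounds until one remains. While the next segment is unavailable, it sends dummy packets with $D_n=0$. The receiver can follow this schedule from the delivery times.

Suppose a segment takes $r$ rounds. Summing Lemma 1 over the first $r-1$ of them gives
$$V(\text{segment})\le\min\{k\ln2-(r-1)+K_1,\ rK_1\}\le k\ln2 .$$
For the last inequality, use the first term if $r-1\ge K_1$ and the second otherwise. In the same way, $V\le k\ln2+K_1$ on any initial part of a segment.

Fix $n\ge1$, and let $m\le n$ be the last dummy stage. It exists because stage 1 is a dummy. If segment $j$ was then awaited, $S_m<j\tau+L$. Suppose $i$ segments are completed in stages $m+1,\dots,n$. The bounds on $V$ give
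$$S_n-S_m\le(i+1)\tau+(K_1+\lambda E_n)/H .$$
At time $S_n$ the receiver holds $j-1+i$ segments, so
$$\Delta(S_n)=S_n-(j-1+i)\tau\le L+2\tau+(K_1+\lambda E_n)/H .$$
The age starts at zero and grows by at most $\bar X$ during a stage. This proves (5). It also proves finiteness and the upper bound in part 2.

### B. The Attack

Fix a policy, and let $\nu$ be the uniform measure on streams. A *position* consists of a set $\Omega$ of streams with $\nu(\Omega)>0$ and a finite jamming history for each $\omega\in\Omega$. All these pairs must produce the same delivery times and payloads, ending at a common time $t$. A position is $\sigma$-admissible if all its histories are. Its *backlog* is
$$B=\ln\nu(\Omega)+Ht .$$
The initial position contains all streams and has $B=0$.

In an admissible position, all streams share the $b(t)$ bits that the receiver has output. Hence $\nu(\Omega)\le2^{-b(t)}$, and
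$$H\Delta(t)\ge B.\tag{7}$$

An *extension* of a position keeps a subset of its streams and prolongs their histories.

**Lemma 2.** *For any $\lambda\ge0$ and $n\ge1$, every position has an $n$-stage extension in which all histories gain the same total jamming time $u$, and whose backlog satisfies*
$$B'\ge B+\lambda(u-np)-nG(\lambda,H)-\ln(nM+1)-1 .$$
*It also has an $n$-stage extension with $u=0$ and $B'\ge B-n\ln F_\infty$, where $F_\infty=q\gamma/(1-\gamma)$.*

*Proof.* See Appendix B. ∎

The first extension gives the attacker no direct control over $u$. We regain control by raising the price $\lambda$ as the overdraft grows.

**Lemma 3.** *Let $\delta>0$.*

*(a) Suppose $G(\lambda,H)\le-\delta$ on $[0,\Lambda]$. There is a constant $K_2$ such that, for all large $\sigma$, every policy has a $\sigma$-admissible position with $B\ge\Lambda\sigma-K_2$.*

*(b) Suppose $G(\lambda,H)\le-\delta$ for all $\lambda\ge0$. There is a $\sigma_0$ such that every policy has an infinite sequence of $\sigma_0$-admissible positions, each extending the last, in which the $j$-th has $B\ge j$.*

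*Proof.* Choose $n$ with $n\delta\ge\ln(nM+1)+3$, and let $\varepsilon=2/(nM)^2$. For real $y$, put
$$\phi(y)=\min\{\varepsilon y^+,\Lambda\},\qquad\Phi(y)=\int_0^y\phi .$$

The attacker works in blocks of $n$ stages and keeps a level $Y$, initially $0$. In each block it applies Lemma 2 with $\lambda=\phi(Y)$ and sets $Y'=(Y+u-np)^+$. Then
$$B'\ge B+\phi(Y)(u-np)+2.\tag{8}$$
The function $\Phi$ vanishes on the negative axis, $\phi$ is $\varepsilon$-Lipschitz, and $|u-np|\le nM$. Therefore
$$\Phi(Y')\le\Phi(Y)+\phi(Y)(u-np)+1 .$$
After $j$ blocks we thus have
$$B\ge\Phi(Y)+j.\tag{9}$$

Any run of stages consists of whole blocks and at most two partial blocks. So the overdraft never exceeds $2nM$ plus the largest value that $Y$ has reached.

For (a), let $\sigma\ge3nM$, and stop as soon as $Y>\sigma-3nM$. At that point $Y\le\sigma-2nM$, so the position is admissible. By (9),
$$B\ge\Phi(Y)\ge\Lambda(\sigma-3nM)-\Lambda^2/(2\varepsilon).$$
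If the attacker never stops, all positions are admissible and $B\to\infty$.

For (b), choose $\Lambda>0$ with $\Lambda p\ge\ln F_\infty+\delta$. Whenever $Y\ge\Lambda/\varepsilon$, use the extension with $u=0$. It satisfies $B'\ge B-\Lambda np+n\delta$, so (8) and (9) still hold. Now $Y\le\Lambda/\varepsilon+nM$ at all times, and we may take $\sigma_0=\Lambda/\varepsilon+3nM$. ∎

We can now finish Theorem 1. For part 2, take $H'<H$ and $0<\Lambda<\lambda^*(H')$. If no such pair exists, the lower bound is trivial. By (4), $G(\lambda,H)\le-(H-H')$ on $[0,\Lambda]$. Lemma 3(a) and (7) give $\liminf\Delta^*(\sigma)/\sigma\ge\Lambda/H$. Now let $\Lambda\uparrow\lambda^*(H')$ and $H'\uparrow H$. The last assertion of part 2 holds because $\lambda^*$ is monotone.

For part 3, take $C<H'<H$. By (4), $G(\cdot,H')$ is bounded above by a negative constant. Apply Lemma 3(b), with the backlog measured at rate $H'$. At the end of each block,
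$$b(t)\ln2\le-\ln\nu(\Omega)\le H't,$$
so $\Delta(t)\ge(1-H'/H)t$.

By causality, membership in each set $\Omega$ constructed in Appendix B depends on finitely many bits. These sets are nested, nonempty and compact, so one stream lies in all of them. Its histories define the required jamming sequence. Finally, $\Delta\ge0$ and $\Delta(t-i)\ge\Delta(t)-i$, so the average age is infinite as well. ∎

### C. Proof of Theorem 2

**Lemma 4.** *When the system moves first,*
$$G(\lambda,H)=\begin{cases}\ln\dfrac{q}{e^{HL}-1}+\lambda(M-p),&\lambda\le H,\\[8pt] \ln\dfrac{q}{e^H-1}-\ln Z(\lambda),&\lambda\ge H.\end{cases}$$

*Proof.* See Appendix C. ∎

The function $Z$ is strictly convex. Hence $G(\cdot,H)$ increases strictly up to $\max\{H,\lambda_p\}$ and decreases afterwards. Its maximum is continuous and strictly decreasing in $H$, and $C$ is the zero of this maximum.

For $H\le\lambda_p$, the maximum equals $\ln[qe^{-h}/(e^H-1)]$. This expression vanishes at $C_1$, so $C=C_1$ if $C_1\le\lambda_p$. Otherwise $C>\lambda_p$, and $C$ is the zero of
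$$G(H,H)=\ln\frac{q\gamma^{p+1}}{1-\gamma^L},$$
which is $C_2$.

For $H<C$, the number $\lambda^*(H)$ is zero if $G(0,H)\ge0$, that is, if $H\le C_0$. Otherwise it is the unique zero on the increasing branch. That zero is at most $H$ exactly when $H\le C_2$. This gives the stated formula. The formula is continuous in $H$, so Theorem 1 gives the limit. ∎

### D. Proof of Theorem 3

The statement about the rotation is proved in Appendix D. The upper bound in (6) follows from (3).

For the lower bound, take $\lambda=H$. Use the $k$ plans $\{j,j+k,j+2k,\dots\}$, $1\le j\le k$, each ended at its first point above $M$. Give each plan mass $q\gamma^k$. A point $x$ lies in at most one of these plans, where its cost is at least $x-k$. The masses are therefore feasible, and
$$G(H,H)\ge\ln(kq)-H(k+p).$$
This proves (6).

Taking $k=\lceil p/\ln p\rceil$ gives $pC\ge\ln p-\ln\ln p-O(1)$. The upper bound gives $pC\le\ln(qp)-\ln(pC)$. Substituting the lower bound in the last term completes the proof. ∎

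### E. Proof of Theorem 4

*Part 1.* Choose $\lambda$ and $\eta>0$ with $\ln F(\lambda,H)>\lambda(p+\eta)$ and $p+\eta<M$. Use the policy of Theorem 1 with $p+\eta$ in place of $p$, and let $E_n'$ be the corresponding overdraft. Azuma's inequality and a union bound give, for $y\ge0$,
$$\Pr(E_n'>y)\le\sum_{r\ge1}e^{-(y+r\eta)^2/(2rM^2)}\le e^{-y\eta/M^2}\sum_{r\ge1}e^{-r\eta^2/(2M^2)}.$$
So $\sup_n\mathbb EE'_n<\infty$. Stages last between $1$ and $\bar X$ slots. By (5), the average age is at most $K+(\lambda\bar X/H)\sup_n\mathbb EE_n'$.

*Part 2.* Put $\gamma=e^{-C}$. Let $\lambda=\lambda_p$ if $C_1\le\lambda_p$, and $\lambda=C$ otherwise. In the second case $C>\lambda_p$, so $p_0<p$ and $0<\theta<1$.

Set $\tilde A_n=M$ in rounding stages and $\tilde A_n=A_n$ in the others. The $\tilde A_n$ are i.i.d. with mean $p$, each is independent of the past, and $A_n\le\tilde A_n$. The attack therefore meets the mean constraint.

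Let $k=\lceil H't/\ln2\rceil$. Condition on the system's randomness and on all bits after the $k$-th. The scheme is then deterministic in a uniform $k$-bit message.

Let $N$ be the first index with $S_N>t$. If the sensor has not released packet $N$ before slot $t+1$, force it to do so in that slot. This leaves the observations up to time $t$ unchanged, and it gives $N\le t+1$ and $S_N\le t+L$. Reveal to the receiver the transcript of coins, lengths and payloads through stage $N$.

Define a reference law $Q$ with independent stages, the same coins and uniform payloads. In a rounding stage, a length $x\in\{L,2L,\dots\}$ has probability $(1-\gamma^L)\gamma^{x-L}$. In any other stage, a length $x\ge1$ has probability $(1-\gamma)\gamma^{x-1}$.

Given the message, the likelihood ratio of one stage with respect to $Q$ is
$$\frac{qe^{-h}}{e^C-1}\,e^{CX_n-\lambda(\tilde A_n-p)}\qquad\text{or}\qquad\frac{q\gamma^{p+1}}{1-\gamma^L}\,e^{CX_n-\lambda(\tilde A_n-p)}$$
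in the first and second case respectively. The second expression holds for both outcomes of the coin. By Theorem 2, the prefactor is $1$ in each case. The log-likelihood ratio of the whole transcript is thus
$$\iota=CS_N-\lambda\sum_{n\le N}(\tilde A_n-p).$$

The possible transcripts form a prefix-free set, so their $Q$-probabilities sum to at most one. For any decoder and any $\beta$, it follows that
$$\Pr(\text{correct},\ \iota\le\beta)\le2^{-k}e^\beta .$$
Take $\beta=C(t+L)+\eta t$ with $0<\eta<H'-C$. The right side is exponentially small. So is $\Pr(\iota>\beta)$, by Hoeffding's inequality and a union bound over the values of $N\le t+1$.

If $H>C$, choose $H'\in(C,H)$. Then $\mathbb E\Delta(t)$ grows linearly for every error-free scheme. ∎

### F. Proof of Corollary 1

Lemmas 2 and 3 use no property of the source space other than its probability measure $\nu$. Apply them with $w_t=0$ and with Lebesgue measure on $\xi_0\in[0,1]$. In a position of backlog $B$, the possible values of $\xi_t$ have measure $e^B$ and share one estimate. The worst-case error is then at least $e^B/2$. Both lower bounds follow as in Section V-B.

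Conversely, let $G(\lambda,H)>0$. Truncating and rescaling a feasible $\mu$ shows that $G(\lambda,H_1)>0$ for some $H_1>H$. Choose $m$ so large that $k=\lfloor H_1m/\ln2\rfloor$ satisfies $2^k>e^{Hm}$.

Every $m$ slots, the sensor divides the interval known to contain the state into $2^k$ equal parts and records the correct part. The interval lengths obey $\ell_{j+1}=e^{Hm}2^{-k}\ell_j+O(1)$, so they stay bounded. Pad these records to a stream of rate $H_1$ and send it with the policy of Theorem 1. The receiver extrapolates from the latest complete record, or from the initial interval if there is none. Its error is $O(e^{H\Delta(t)})$, which is $O(e^{\lambda\sigma})$ by (5). ∎

## VI. Examples

**A small system.** Let $q=2$, $M=3$ and $p=1$, with the system moving first. Then $\lambda_p\approx0.420$ and
$$C=C_2=\tfrac12\ln(1+\sqrt2)\approx0.441 .$$
The zero-error rate (1) without feedback is $\frac12\ln2\approx0.347$. For a stream of half a bit per slot, Theorem 2 gives $\Delta^*(\sigma)=(\log_2\frac32+o(1))\sigma$.

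**Long jams.** When the system moves first, $C\le q/p$ always holds. Indeed, $C_2p\le\ln(1+q)$, and $e^h\ge\lfloor p\rfloor+1$ whenever $\lambda_p>0$. When the attacker moves first, $C$ is about $(\ln p)/p$ for fixed $q$. Sensing the jam before acting is therefore worth an unbounded factor.

**The two-point attack.** Suppose the attacker moves second and uses only $0$ and $M$, with the law found in [1]. The receiver can then read $D_n\in\{0,\dots,k-1\}$ from $X_n-1$ modulo $M$, for any $k\le M$. This delivers $\ln(kq)$ nats per stage of mean length at most $k+p$, a rate of about $(\ln p)/p$ for a suitable $k$. The optimal attack allows at most $q/p$. In this setting, maximizing the variance of the jamming time is far from optimal.

## VII. Conclusion

With finite packets, the slotted jamming game has a critical information rate. Above it, an attacker with a large enough overdraft allowance makes the worst-case age infinite. Below it, one policy keeps the age within an affine function of the current overdraft. A single packing problem determines the critical rate and the asymptotic slope, and we solved it for both orders of play.

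We have not treated the boundary $H=C$, or the system-first game without acknowledgements. When the attacker moves first, we have not excluded jumps of $\lambda^*$, at which Theorem 1 only brackets the slope. In that order, the threshold for average age against attackers that cannot see the stream may exceed $C$.

## Appendix

### A. Proof of Lemma 1

Choose a feasible $\mu$ in (2) that is supported on finitely many plans, say $J$, and whose mass $F_0$ satisfies $\delta:=\ln F_0-\lambda p>0$. Let $\bar X\ge2L$ bound all points of these plans. A round consists of $n$ coded stages followed by
$$\ell=\big\lceil\log_2\big((nM+1)(Jn+1)\big)\big\rceil$$
marker stages. Since $\ell=O(\ln n)$, we can choose $n$ with $n\delta\ge\ell(H\bar X+\lambda p)+1$. Put $n_0=n+\ell$.

*Coded stages.* Each candidate carries a charge, initially zero. Let $N_i(u)$ be the number of surviving candidates of charge $u$ after $i$ stages. Before the next stage, both ends split these candidates by a fixed rule into cells $(s,w)$, where $s$ is one of the $J$ plans and $w$ is a payload. Cell $(s,w)$ has size at most
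$$\frac{\mu(s)}{qF_0}N_i(u)+1 .$$
The sensor uses the plan and payload of the true candidate's cell.

When length $x$ and payload $w$ are observed, the survivors are the candidates in cells $(s,w)$ with $x\in s$. Their charges increase by $c(s,x)$. By (P1), the true candidate survives, and its charge is at most the jamming time spent so far in the round.

Let $T_i$ be the total length of the first $i$ stages. We claim that
$$N_i(u)\le Nz^{-u}\gamma^{T_i}F_0^{-i}+Ji .$$
This is clear for $i=0$. The induction step follows from
$$N_{i+1}(u)\le\sum_{s\ni x}\frac{\mu(s)}{qF_0}N_i\big(u-c(s,x)\big)+J,$$
together with the constraint in (2) and $\sum_s\mu(s)/(qF_0)\le1$.

*Marker stages.* The choice $D=0$ gives $X\le L$, and the choice $D=L$ gives $L<X\le2L$. Each marker stage thus carries one bit without error, in either order of play. The sensor sends the true candidate's charge $u$, and its rank modulo $Jn+1$ among the survivors of that charge.

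Write $y=Nz^{-u}\gamma^{T_n}F_0^{-n}$. The number of remaining candidates satisfies
$$N'\le\Big\lceil\frac{\lfloor y\rfloor+Jn}{Jn+1}\Big\rceil\le\max\{1,y\}.$$
If $N'>1$, then
$$\ln(N'/N)\le\lambda u-HT_n-n\lambda p-n\delta\le-V(\text{coded stages})-n\delta .$$
The marker stages add at most $\ell(H\bar X+\lambda p)\le n\delta-1$ to $V$. This proves the lemma. ∎

### B. Proof of Lemma 2

Give each stream the weight $z^{u(\omega)}$, where $u(\omega)$ is the jamming time added so far to its history. Let $W$ be the integral of this weight over the surviving streams. Initially $W=\nu(\Omega)$.

In the next stage, (P2) assigns a plan to each stream. Let $m(s)$ be the total weight of the streams with plan $s$, and put $F'=e^{1/n}F(\lambda,H)$. The vector $F'm/W$ has mass greater than $F(\lambda,H)$, so it violates a constraint of (2). That is, for some $x$,
$$\sum_{s\ni x}m(s)z^{c(s,x)}>q\gamma^xW/F' .$$

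Keep the streams whose plan $s$ contains $x$, and append $c(s,x)$ to their histories. They all produce the length $x$. Among the $q$ payloads, keep the one with the largest new weight. The surviving weight exceeds $\gamma^xW/F'$.

After $n$ stages of total length $T$, the weight is at least $\nu(\Omega)\gamma^TF^{-n}/e$. The added jamming time takes at most $nM+1$ values. For one value $u$, the set $\Omega'$ of streams with that value satisfies
$$\nu(\Omega')z^u\ge\frac{\nu(\Omega)\gamma^TF^{-n}}{e(nM+1)} .$$
Taking logarithms gives the first claim.

For the second claim, use no jamming. Since $\sum_{x,w}\gamma^x=F_\infty$, in each stage some outcome $(x,w)$ retains at least a fraction $\gamma^x/F_\infty$ of the measure. Keep that outcome. ∎

### C. Proof of Lemma 4

Write $\mu_d=\mu(s_d)$, with $\mu_d=0$ for $d<0$. The constraints are
$$\sum_{a=0}^M\mu_{x-1-a}z^a\le q\gamma^x,\qquad x\ge1 .$$

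*Case $z\le\gamma$.* Summing all the constraints gives
$$F\le\frac{q\gamma}{(1-\gamma)\sum_{a=0}^Mz^a}.$$
Every constraint is an equality for the sequence with generating function
$$\sum_d\mu_dv^d=q\gamma\,\frac{1-zv}{1-\gamma v}\cdot\frac1{1-z^Lv^L}.$$
Its coefficients are nonnegative, because
$$\frac{1-zv}{1-\gamma v}=1+\frac{(\gamma-z)v}{1-\gamma v}.$$
So the bound is attained.

*Case $z\ge\gamma$.* Each plan contains exactly one multiple of $L$, at cost at most $M$. Summing the constraints at $x=L,2L,\dots$ gives
$$F\le\frac{qz^{-M}\gamma^L}{1-\gamma^L}.$$
To attain this, put $\mu_{(j-1)L}=qz^{-M}\gamma^{jL}$ for $j\ge1$, and let all other masses be zero. At $x=(j-1)L+1+a$ with $0\le a\le M$, the left side of the constraint is $q\gamma^x(\gamma/z)^{M-a}\le q\gamma^x$.

Multiplying the two values of $F$ by $z^p$ and taking logarithms proves the lemma. ∎

### D. Optimality of the Rotation

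Merge all lengths $x\ge L$ into one node $L$ of capacity $q\gamma^L/(1-\gamma)$. This does not change the feasible total masses, since the last point of every plan can be spread over $x\ge L$ in proportion to $\gamma^x$.

Plans are now increasing paths from $0$ to $L$. By path decomposition, a mass $m$ is feasible exactly when there is a flow $f(y,x)$, $0\le y<x\le L$, of value $m$ whose load $\sum_yf(y,x)z^y$ at each node $x$ is within that node's capacity.

The rotation defines a flow of value $m$ that respects the capacities of nodes $1,\dots,M$. Its load at $L$ is $\sum_ym_yz^y$. It remains to show that this flow is feasible whenever some flow of value $m$ is.

Order the edges $(y,x)$ first by $x$ and then by $y$. The feasible flows of value $m$ form a compact set. Let $f$ be its lexicographically largest element. Suppose $f$ differs from the rotation, and let $(y,x)$ be the first edge where they differ. Then $x\le M$, since conservation determines the flows into $L$.

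The rotation gives this edge the largest flow that the earlier edges permit, so $f(y,x)$ is smaller. Consequently $f(y,x')>0$ for some $x'>x$, and one of two cases occurs.

*Node $x$ has spare capacity.* Move a small amount of flow from $(y,x')$ to the path $y\to x\to x'$. The load at $x'$ does not rise, because $z^x\le z^y$.

*Some $y'$ with $y<y'<x$ has $f(y',x)>0$.* For small $\epsilon>0$, move $\epsilon z^{-y}$ from $(y,x')$ to $(y,x)$. Also move $\epsilon z^{-y'}$ from $(y',x)$ to $(y',x')$. All loads are unchanged. The inflow of $x$ falls by $\eta=\epsilon(z^{-y'}-z^{-y})\ge0$, and the inflow of $x'$ rises by $\eta$.

To restore conservation, take a path from $x$ to $L$ that carries positive flow. If $x'=L$, subtract $\eta$ along the whole path. Otherwise, let $(a,b)$ be its edge with $a\le x'<b$. Subtract $\eta$ along the path from $x$ to $b$, and add $\eta$ to $(x',b)$. No load rises, because $z^{x'}\le z^a$.

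In both cases $f(y,x)$ increases and only later edges change otherwise. This contradicts the choice of $f$, so $f$ is the rotation. ∎
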